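# Saturation Bounds for Integer Cones in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer cone is *regular* if it contains every point that lies in both its real cone and its lattice. Every integer cone has a *saturation factor*, a single multiplier that moves all of these points into it. We ask how large the least such factor can be.

For every fixed dimension $d\ge2$ and generators with entries bounded by $\Delta\to\infty$, we show that its logarithm has worst-case order $(\Delta^{d-2}\log\Delta)^{(d-1)/(2d-3)}$. The same order holds for the least modulus that makes an integer cone convex on every residue class, where the previous bound was $\mathcal O(\Delta^d)$. We also determine the order for the intersection of any given number of integer cones. It never exceeds $\Delta^{d-1}$.

As an application, consider two-stage stochastic integer programs with a fixed number $r\ge2$ of rows per block, a fixed number of first-stage variables, and nonnegative variables without upper bounds. Their feasibility can be decided with parameter dependence $2^{\mathcal O(\Delta^{r-1})}$ instead of $2^{\mathcal O(\Delta^r)}$. If all diagonal blocks are equal, the problem is pseudo-polynomial for $r=2$ and strongly NP-hard for $r\ge3$.

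## 1 Introduction

A wholesaler sells pens, pencils and erasers only in mixed boxes. An office may have a weekly demand that has the right proportions and still cannot be assembled from whole boxes. It can work around this by ordering for several weeks at once. Another office needs a different number of weeks. The wholesaler prefers one delivery interval for all customers and therefore faces the following question.

> How long must the interval be to work for every demand?

### 1.1 Integer Cones

For $B\subseteq\mathbb Z^d$, let $cone(B)$, $\mathcal L(B)$ and $int.cone(B)$ be the sets of nonnegative real, integral, and nonnegative integral combinations of $B$. An *integer cone* is a set $M=int.cone(B)$ with $B$ finite. Jansen, Klein and Reuter [11] call $M$ *regular* if $M=cone(M)\cap\mathcal L(M)$. They show that regularity is preserved under intersection and use this to bound Graver elements. We measure how far a general integer cone, or an intersection of such cones, can be from regular.

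**Definition 1.** *Let $M$ be an integer cone.*

*(i) A positive integer $\alpha$ is a* saturation factor *of $M$ if $\alpha z\in M$ for all $z\in cone(M)\cap\mathcal L(M)$. The least one is denoted by $\sigma(M)$.*

*(ii) A positive integer $D$ is a* period *of $M$ if $M\cap R=conv(M\cap R)\cap R$ for every coset $R$ of $D\mathcal L(M)$ in $\mathcal L(M)$. The least one is denoted by $per(M)$.*

Each of the two numbers equals 1 exactly when $M$ is regular.

Let the entries of the generators be bounded by $\Delta$. A single point $z$ needs a multiplier of at most $(d\Delta)^d$ [11, Lemma 9]. Taking the least common multiple as in [11, Corollary 1] gives $\sigma(M)\le3^{(d\Delta)^d}$. The existence of periods was proved by Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [6], and again by Eisenbrand and Rothvoss [7]. The best previous bound we know of is $2^{\mathcal O((\sqrt d\Delta)^d)}$, due to Ligthart [18]. In fixed dimension, both bounds have a logarithm of order $\Delta^d$.

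We determine the true order. For $d\ge2$, $\Delta\ge2$ and $\ell\ge1$, define

$$\Phi_d(\Delta,\ell):=\min\Big\{\big(\ell\,\Delta^{d-2}\log\Delta\big)^{\frac{d-1}{2d-3}},\ \Delta^{d-1}\Big\}.$$

**Theorem 1.** *For every $d\ge2$ there are constants $c,C,\Delta_0>0$ such that the following holds for all integers $\Delta\ge2$ and $\ell\ge1$.*

*(i) Any $\ell$ integer cones with generators in $[-\Delta,\Delta]^d$ have a common period $D\le2^{C\Phi_d(\Delta,\ell)}$. Their intersection $M$ satisfies $\sigma(M)\le per(M)\le D$.*

*(ii) If $\Delta\ge\Delta_0$, there are $\ell$ integer cones with generators in $[0,\Delta]^d$ whose intersection $M$ satisfies $\mathcal L(M)=\mathbb Z^d$ and $\sigma(M)\ge2^{c\Phi_d(\Delta,\ell)}$.*

In small dimensions, the worst-case order of both $\log\sigma$ and $\log per$ is as follows.

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| one integer cone | $\log\Delta$ | $(\Delta\log\Delta)^{2/3}$ | $(\Delta^2\log\Delta)^{3/5}$ |
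| arbitrary intersections | $\Delta$ | $\Delta^2$ | $\Delta^3$ |
| previous upper bound | $\Delta^2$ | $\Delta^3$ | $\Delta^4$ |

The proof attaches a lattice index to each face of the cone. The upper bound comes from showing that few faces can have a large index. The matching examples have facets tangent to a circular cone, one for each rational point of small height on a sphere, and we prescribe distinct primes as their indices.

### 1.2 Two-stage stochastic IPs

The feasibility problem for two-stage stochastic integer programs (IPs) in standard form asks for a solution of

$$A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)}\quad(1\le i\le n),\qquad x\in\mathbb Z^s_{\ge0},\quad y^{(i)}\in\mathbb Z^t_{\ge0},\tag{1}$$

where $A^{(i)}\in\mathbb Z^{r\times s}$, $B^{(i)}\in\mathbb Z^{r\times t}$ and $b^{(i)}\in\mathbb Z^r$. Let $\Delta\ge2$ bound the absolute entries of the $B^{(i)}$, and let $|I|$ be the encoding length. Let $\ell$ be the number of distinct matrices among the $B^{(i)}$. The case $\ell=1$ is known as *fixed recourse*.

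**Theorem 2.** *For every fixed $r\ge2$, feasibility of (1) can be decided in time*

$$2^{\mathcal O(s\,\Phi_r(\Delta,\ell))}\cdot s^{\mathcal O(s)}\cdot|I|^{\mathcal O(1)}.$$

For fixed $r$ and $s$, the best previous dependence we know of is $2^{\mathcal O(\Delta^r)}$ [18]. That algorithm also handles objectives and upper bounds on the variables, which Theorem 2 does not. For feasibility of (1), the power of $\Delta$ drops from $r$ to $r-1$, and to less than $r/2$ under fixed recourse.

For $r=2$ and fixed recourse, the dependence on $\Delta$ is $\Delta^{\mathcal O(s)}$. The next theorem shows that the jump at three rows is a property of the problem itself.

**Theorem 3.** *For every fixed $r\ge3$, feasibility of (1) with $s=\ell=1$ is strongly NP-hard. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be decided in time $2^{\mathcal O(\Delta^\beta)}|I|^{\mathcal O(1)}$ for any $\beta<\frac{(r-1)(r-2)}{3r-5}$.*

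Unlike the two parts of Theorem 1, Theorems 2 and 3 do not match. For $r=3$ and $s=\ell=1$, they place the optimal power of $\Delta$ between $1/2$ and $2/3$.

### 1.3 Further Related Work

#### 1.3.1 Affine semigroups and lattice polytopes

In algebra, integer cones are called affine semigroups and the regular ones are called normal. Saturation factors are studied for semigroups from representation theory, for example by Kapovich and Millson [13]. Takemura and Yoshida [22] and Katthän [14] describe how the missing points of a semigroup are related to the faces of its cone.

Andrews [1] bounded the number of vertices of a lattice polytope in terms of its volume, and Bárány and Larman [2] treat faces of all dimensions. Our count of faces with large index is a result of this type for cones. Its starting point is the approach to Andrews' theorem by Reisner, Schütt and Werner [19].

#### 1.3.2 Block-structured IPs

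Doubly exponential bounds for Graver elements and proximity of two-stage stochastic IPs were obtained in [16, 11, 5]. Under the ETH, a doubly exponential dependence on the block size is necessary [10]. Guessing the first-stage variables modulo a period is due to [6], and our algorithm follows that scheme. Periodic convexity is also a tool in the recent fixed-parameter algorithm for 4-block IPs [17].

The modulus of [18] serves all matrices and all separable convex objectives at once. As noted there, such a modulus must have size $2^{\Omega(\Delta^d)}$. Our periods can be smaller because they concern membership only and are taken relative to the lattice of each cone.

## 2 Preliminaries

Throughout, the dimension $d\ge2$ is fixed, and all implied constants may depend on it. Logarithms are binary. Besides the prime number theorem, we use the following bound.

**Lemma 1** (Hanson [8])**.** *For every positive integer $n$ we have $lcm(1,\dots,n)\le3^n$.*

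### 2.1 Lattices

The following facts are standard, see [3, 20]. Let $\Lambda$ be a lattice of rank at most $d$ in a Euclidean space, with dual lattice $\Lambda^*$. If all nonzero vectors of $\Lambda$ have length at least 1, then $\det\Lambda=\Omega(1)$ by Minkowski's theorem. Every lattice has a basis whose lengths have product $\mathcal O(\det\Lambda)$. For a primitive vector $f\in\Lambda^*$,

$$\det(\Lambda\cap f^\perp)=\|f\|_2\det\Lambda.\tag{2}$$

### 2.2 Polyhedra

**Lemma 2** (Cook, Gerards, Schrijver, Tardos [4])**.** *Let $A$ be an integral matrix with $t$ columns whose subdeterminants are at most $H$ in absolute value. If $Ay\le b$ has an integral solution, then every real solution is within $\ell_\infty$-distance $tH$ of an integral one.*

**Lemma 3** (Reisner, Schütt, Werner [19])**.** *For every $n\ge2$ there is a constant $C_n$ with the following property. Every $n$-dimensional polytope $Q$ with $N$ vertices has a vertex such that the convex hull $Q'$ of the other vertices satisfies*

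$$vol_n(Q)-vol_n(Q')\le C_nN^{-\frac{n+1}{n-1}}\,vol_n(Q).$$

### 2.3 Cones

Let $B\subset\mathbb Z^d$ with $\|B\|_\infty\le\Delta$. We do not assume that $cone(B)$ is pointed or full-dimensional. There is a set $\mathcal F$ of integral linear forms, one for each facet, with

$$cone(B)=\{x\in span(B)\mid f(x)\ge0\text{ for all }f\in\mathcal F\}$$

and $f(b)\le d!\Delta^d$ for all $f\in\mathcal F$ and $b\in B$. Indeed, let $k=\dim span(B)$ and keep $k$ coordinates that determine the points of $span(B)$. Then take $f(x)=\pm\det(x,b_1,\dots,b_{k-1})$, where the $b_j\in B$ span the facet. The span of a face $F$ consists of the points of $span(B)$ at which all forms of $\mathcal F$ that vanish on $F$ are zero.

For a face $F$ of dimension $k$, write

$$B_F:=B\cap F,\qquad\Lambda_F:=\mathbb Z^d\cap span(F),\qquad Q_F:=conv(\{0\}\cup B_F).$$

**Definition 2.** *The* index *and the* normalized volume *of $F$ are*

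$$ind(F):=[\mathcal L(B)\cap span(F):\mathcal L(B_F)],\qquad V(F):=\frac{k!\,vol_k(Q_F)}{\det\Lambda_F}.$$

The face $cone(B)$ has index 1. For $F=\{0\}$ both numbers are 1.

**Observation 1.** *Every face satisfies $ind(F)\le V(F)=\mathcal O(\Delta^{\dim F})$. If $G\subseteq F$ are faces, then $V(G)\le V(F)$.*

*Proof.* Choose $\dim F$ linearly independent vectors in $B_F$. The index of their lattice in $\Lambda_F$ is at least $ind(F)$. It equals the normalized volume of their simplex with $0$, which lies in $Q_F$. The upper bound on $V(F)$ holds because $\det\Lambda_F\ge1$ and $Q_F$ lies in a ball of radius $\sqrt d\Delta$.

For the last statement, it suffices to consider a facet $G$ of $F$, with primitive inner normal $f\in\Lambda_F^*$. For $b\in B_F\setminus G$, the pyramid $conv(Q_G\cup\{b\})\subseteq Q_F$ has normalized volume $f(b)V(G)\ge V(G)$ by (2). □

### 2.4 Integer Cones

The intersection of finitely many integer cones is an integer cone, see [16]. By Carathéodory's theorem and Cramer's rule, every integral point of $cone(M)$ has a positive integral multiple in $M$.

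**Example 1.** Let $B=\{(2,0),(0,3),(1,1),(1,2)\}$. The cone is the nonnegative quadrant and the lattice is $\mathbb Z^2$. The two rays have indices 2 and 3. A saturation factor must be even because of $(1,0)$ and divisible by 3 because of $(0,1)$. The first two generators show that 6 suffices, so $\sigma=6$.

**Observation 2.** *Every period is a saturation factor. A common period of $M_1,\dots,M_\ell$ is a period of $\bigcap_iM_i$.*

*Proof.* Let $D$ be a period of $M$ and $z\in cone(M)\cap\mathcal L(M)$. Choose an integer $k\ge1$ with $kz\in M$. The point $Dz$ lies between the points $0$ and $kDz$ of $M$, and all three lie in $D\mathcal L(M)$. Hence $Dz\in M$.

Now let $M=\bigcap_iM_i$. A coset $R$ of $D\mathcal L(M)$ in $\mathcal L(M)$ lies in a coset $R_i$ of $D\mathcal L(M_i)$ in $\mathcal L(M_i)$. Thus $conv(M\cap R)\cap R\subseteq conv(M_i\cap R_i)\cap R_i\subseteq M_i$ for every $i$. □

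### 2.5 Rational Points on Spheres

Number the coordinates of $\mathbb R^d$ from $0$ to $d-1$, and define

$$[x,y]:=x_0y_0-x_1y_1-\dots-x_{d-1}y_{d-1}.$$

Let $\mathcal N(T)$ be the set of primitive $v\in\mathbb Z^d$ with $[v,v]=0$ and $1\le v_0\le T$. Its elements correspond to the rational points of the sphere $S^{d-2}$ with denominator at most $T$.

**Lemma 4** (see Kelmer and Yu [15, Theorem 1.7])**.** *For $T\ge1$ we have $|\mathcal N(T)|=\Omega(T^{d-2})$.*

For $d\ge3$, the cited theorem gives an asymptotic formula with a positive constant. Bounded $T$ and the case $d=2$ are covered by $\mathcal N(1)\ne\emptyset$.

## 3 Saturation of Integer Cones

This section proves Theorem 1. We first reduce periods to the indices of faces, and then count the faces with large index. After that we construct cones with prescribed indices.

### 3.1 Periods from Indices

The use of congruences for facet values in the next proof comes from [6]. What we need in addition is that a period only has to be divisible by the indices and to exceed a polynomial in $\Delta$.

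**Lemma 5.** *Let $\|B\|_\infty\le\Delta$ and $\kappa:=(2\Delta+1)^d\,d!\Delta^d$. If $D\ge\kappa^3$ is divisible by the index of every face of $cone(B)$, then $D$ is a period of $M=int.cone(B)$.*

*Proof.* Since $|B|\le(2\Delta+1)^d$, we have $\sum_{b\in B}f(b)\le\kappa$ for all $f\in\mathcal F$. Let $R$ be a coset of $D\mathcal L(B)$ in $\mathcal L(B)$. Let $z\in R$ be a convex combination, with positive coefficients, of $z_1,\dots,z_m\in M\cap R$. We have to show $z\in M$.

Let $F$ be the face of $cone(B)$ cut out by the equations $f(x)=0$ for all $f\in\mathcal F$ with $f(z)<\kappa^2$.

*Claim:* $z-z_1\in\mathcal L(B_F)$.

*Proof of the claim:* Write $z=\sum_b\lambda_bb$ with real $\lambda\ge0$. For each $b\in B\setminus F$ there is an $f'\in\mathcal F$ with $f'(b)\ge1$ and $f'(z)<\kappa^2$. Hence $\lambda_b<\kappa^2$. Every $f\in\mathcal F$ that vanishes on $F$ therefore satisfies

$$0\le f(z)=\sum_{b\notin F}\lambda_bf(b)<\kappa^3\le D.$$

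The numbers $f(z_j)$ are nonnegative and congruent to $f(z)$ modulo $D$, so they are at least $f(z)$. Their weighted average is $f(z)$, so they all equal $f(z)$. It follows that $(z-z_1)/D\in\mathcal L(B)\cap span(F)$. As $ind(F)$ divides $D$, the claim follows. ◁

By the claim and $z_1\in M$, the system

$$\sum_{b\in B}y_bb=z,\qquad y_b\ge0\ \text{ for }b\notin F\tag{3}$$

has an integral solution.

Consider $z':=z-\kappa\sum_{b\in B_F}b$. If $f\in\mathcal F$ vanishes on $F$, then $f(z')=f(z)\ge0$. Otherwise $f(z)\ge\kappa^2$ by the choice of $F$, and again $f(z')\ge0$. Thus $z'\in cone(B)$, and (3) has a real solution with $y_b\ge\kappa$ for all $b\in B_F$.

Written with inequalities, (3) has subdeterminants at most $d!\Delta^d$. By Lemma 2 there is an integral solution within distance $\kappa$ of this real solution. It is nonnegative in all coordinates, so $z\in M$. □

### 3.2 A Bound for the Number of Faces with Large Index

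We start with a version of Andrews' theorem for cones.

**Lemma 6.** *Let $\Lambda$ be a lattice of rank $k$, where $2\le k\le d$, whose nonzero vectors have length at least 1. Let $v_1,\dots,v_N\in\Lambda\setminus\{0\}$ have length at most $T$, and assume that none of them is a nonnegative combination of the others. Then $N=\mathcal O(T^{k-2})$.*

*Proof.* We may assume $N\ge1$, so $T\ge1$. After discarding all but a constant fraction of the vectors, there is a unit vector $u$ with $\langle u,v_i\rangle\ge\|v_i\|_2/2$ for all $i$. Let $q\le k$ be the dimension of the span of the remaining vectors. Projecting and normalizing $u$, we may assume that it lies in this span.

The points $p_i:=v_i/\langle u,v_i\rangle$ have length at most 2. By assumption they are the distinct vertices of a $(q-1)$-dimensional polytope $Q$. If $q\le2$, there are at most two of them, so let $q\ge3$.

Any $q$ affinely independent vertices span a simplex of volume

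$$\frac{|\det(p_{i_1},\dots,p_{i_q})|}{(q-1)!}\ge\frac{|\det(v_{i_1},\dots,v_{i_q})|}{(q-1)!\,T^q}=\Omega(T^{-q}),$$

where the last step is Minkowski's theorem.

Dropping a vertex $p$ loses at least the volume of one such simplex. This is clear if the dimension decreases. Otherwise $p$ lies strictly beyond a facet of the remaining polytope, and we join $p$ to $q-1$ affinely independent vertices of that facet.

As $vol(Q)=\mathcal O(1)$, Lemma 3 gives $T^{-q}=\mathcal O(N^{-q/(q-2)})$. Hence $N=\mathcal O(T^{q-2})=\mathcal O(T^{k-2})$. □

We apply this bound to facet normals. A facet with large normalized volume has either a large area or a short normal, and both cases are rare.

**Lemma 7.** *Let $F$ be a face of $cone(B)$ of dimension $k\ge2$, and let $K\supseteq Q_F$ be a convex body in $span(F)$. Let $\omega>0$ satisfy $\max_Kf-\min_Kf\ge\omega$ for all nonzero $f\in\Lambda_F^*$, and put*

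$$W:=\frac{vol_k(K)}{\omega\det\Lambda_F}.$$

*Then for every $P\ge1$, the number of proper faces $G$ of $F$ with $V(G)\ge P$ is $\mathcal O\big((W/P)^{\frac{k-2}{k-1}}\big)$.*

*Proof.* We use induction on $k$. A two-dimensional cone has at most three proper faces, so let $k\ge3$.

*Claim:* For every $P\ge1$, the stated bound holds for the number $N$ of facets $G$ of $F$ with $V(G)\ge P$.

*Proof of the claim:* Assume $N\ge1$. Viewing $\Lambda_F^*$ as a set of linear forms, nothing in the statement depends on the inner product on $span(F)$. By John's theorem [3], we can choose it so that $K$ contains a ball of radius 1 and lies in a ball of radius $k$. Then $\det\Lambda_F=\Omega(1/(\omega W))$, and every nonzero $f\in\Lambda_F^*$ has length at least $\omega/(2k)$.

For a facet $G$, let $f_G\in\Lambda_F^*$ be its primitive inner normal and let $a_G:=vol_{k-1}(Q_G)$. The $Q_G$ are distinct facets of $Q_F\subseteq K$. Surface area is monotone on convex bodies, so $\sum_Ga_G=\mathcal O(1)$. Hence at least $N/2$ of the counted facets have $a_G=\mathcal O(1/N)$. For these, (2) gives

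$$P\le V(G)=\frac{(k-1)!\,a_G}{\|f_G\|_2\det\Lambda_F},\qquad\text{and so}\qquad\|f_G\|_2=\mathcal O\Big(\frac{\omega W}{NP}\Big).$$

No facet normal is a nonnegative combination of the others. Lemma 6, applied to the lattice $(2k/\omega)\Lambda_F^*$, yields $N=\mathcal O\big((W/(NP))^{k-2}\big)$. Solving for $N$ proves the claim. ◁

By Observation 1, every face that we count lies in a facet $G$ with $V(G)\ge P$. Apply the induction hypothesis to $G$ with the body $Q_G$ and $\omega=1$. This is allowed because $Q_G$ is a full-dimensional lattice polytope in $span(G)$. Including $G$ itself, it shows that $G$ has $\mathcal O\big((V(G)/P)^{\frac{k-3}{k-2}}\big)$ faces of normalized volume at least $P$.

Group the facets according to $2^jP\le V(G)<2^{j+1}P$, and apply the claim with $2^jP$ in place of $P$. Up to a constant factor, the total is at most

$$\sum_{j\ge0}\Big(\frac W{2^jP}\Big)^{\frac{k-2}{k-1}}2^{j\frac{k-3}{k-2}}=\Big(\frac WP\Big)^{\frac{k-2}{k-1}}\sum_{j\ge0}2^{-\frac j{(k-1)(k-2)}}.$$

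The last series converges. □

**Corollary 1.** *Let $\|B\|_\infty\le\Delta$. Every face of $cone(B)$ has index $\mathcal O(\Delta^{d-1})$. For $1\le P\le\Delta^{d-1}$, the number of proper faces with index at least $P$ is*

$$\mathcal O\Big(\Delta^{d-2}P^{-\frac{d-2}{d-1}}\Big).$$

*Proof.* Proper faces have dimension at most $d-1$, so the first statement follows from Observation 1. For the second, it suffices to count proper faces of normalized volume at least $P$. Note that the claimed bound equals $(\Delta^{d-1}/P)^{\frac{d-2}{d-1}}\ge1$ up to the constant.

Let $F=cone(B)$ have dimension $k$. For $k\le1$ there is at most one proper face. If $k=d$, apply Lemma 7 with $K=[-\Delta,\Delta]^d$ and $\omega=2\Delta$. If $2\le k<d$, apply it with $K=Q_F$ and $\omega=1$. In both cases $W=\mathcal O(\Delta^{d-1})$, and $\frac{k-2}{k-1}\le\frac{d-2}{d-1}$ completes the proof. □

### 3.3 Integer Cones with Prescribed Indices

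Fix $T\ge1$. For $v\in\mathcal N(T)$, define

$$H_v:=\{x\in\mathbb R^d\mid[x,v]=0\},\qquad\Lambda_v:=H_v\cap\mathbb Z^d,\qquad\pi_v(x):=x-\frac{x_0}{v_0}v.$$

The hyperplane $H_v$ touches the circular cone $\{x\mid[x,x]\ge0,\ x_0\ge0\}$ along the ray of $v$. The vector $\pi_v(x)$ has zeroth coordinate 0. On such vectors, $[\cdot,\cdot]$ is the negative of the standard inner product. We equip $H_v$ with the norm

$$\|x\|_v:=\max\{|x_0|/T,\ \|\pi_v(x)\|_2\}.$$

**Lemma 8.** *There is a constant $C_1\ge2$, depending only on $d$, with the following property. For every $v\in\mathcal N(T)$ and every integer $m\ge1$, there is a sublattice $\Lambda_{v,m}\subseteq\Lambda_v$ with cyclic quotient of order $m$ and with a basis $w_1,\dots,w_{d-1}$ such that*

$$\sum_j\|w_j\|_v\le C_1m^{1/(d-1)}.$$

*Proof.* Put $k:=d-1$. We first find a short basis of $\Lambda_v$. The primitive Euclidean normal of $H_v$ is $\bar v:=(v_0,-v_1,\dots,-v_{d-1})$. By (2), $\det\Lambda_v=\|v\|_2$.

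For $x\in H_v$ we have $\langle\pi_v(x),v\rangle=-[\pi_v(x),v]=0$. So on $H_v$, the map $\pi_v$ is the orthogonal projection along $v$. Since $v$ is primitive in $\Lambda_v$, the lattice $\pi_v(\Lambda_v)$ has determinant 1. Its nonzero vectors have length at least 1, because $\|\pi_v(x)\|_2^2=-[x,x]$ is an integer for $x\in\Lambda_v$. It therefore has a basis of vectors of length $\mathcal O(1)$.

Lift these vectors to $\Lambda_v$ with zeroth coordinates in $[0,v_0)$, and add $v$. This gives a basis $u_1,\dots,u_k$ of $\Lambda_v$ with $\|u_j\|_v=\mathcal O(1)$.

Now we use the digit construction of [11, Example 2]. Let $\lambda:=\lfloor m^{1/k}\rfloor+1$ and write $m=\sum_{j=1}^km_j\lambda^{j-1}$ with $0\le m_j<\lambda$. The homomorphism $\varphi:\Lambda_v\to\mathbb Z$ with $\varphi(u_j)=\lambda^{j-1}$ is onto. Its kernel has the basis $u_{j+1}-\lambda u_j$ for $1\le j<k$. Together with $\sum_jm_ju_j$, these vectors form a basis of $\Lambda_{v,m}:=\varphi^{-1}(m\mathbb Z)$. Each of them has norm $\mathcal O(\lambda)$. □

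Fix a radius $\rho\ge2$. Let $Z_v\subset H_v$ be the $\|\cdot\|_v$-ball of radius $\rho$ around $c_v:=(4T\rho/v_0)v$, that is,

$$Z_v=\{x\in H_v\mid3T\rho\le x_0\le5T\rho,\ \|\pi_v(x)\|_2\le\rho\}.$$

Every $x\in Z_v$ satisfies

$$\|x\|_\infty\le x_0+\rho\le\min\{2x_0,\,6T\rho\}.\tag{4}$$

Each of these balls lies strictly on the positive side of all the other hyperplanes.

**Lemma 9.** *If $u,v\in\mathcal N(T)$ are distinct and $x\in Z_v$, then $[x,u]\ge\rho$.*

*Proof.* The vectors $u$ and $v$ are not proportional. By the Cauchy–Schwarz inequality, $g:=[u,v]$ is a positive integer. Using $u_0v_0\le T^2g$, we get

$$\|\pi_v(u)\|_2^2=-[\pi_v(u),\pi_v(u)]=\frac{2u_0g}{v_0}\le2\Big(\frac{Tg}{v_0}\Big)^2.$$

Since $[\pi_v(x),v]=0$, it follows that

$$[x,u]=\frac{x_0}{v_0}g+[\pi_v(x),\pi_v(u)]\ge(3-\sqrt2)\,\rho\,\frac{Tg}{v_0}\ge\rho.\qquad\square$$

Call a positive integer $m$ *admissible* if $C_1m^{1/(d-1)}\le\rho$. In this case put $B_{v,m}:=Z_v\cap\Lambda_{v,m}$.

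**Observation 3.** *Let $m$ be admissible and let $w_1,\dots,w_{d-1}$ be the basis from Lemma 8.*

*(i) The set $conv(B_{v,m})$ is a neighbourhood of $c_v$ in $H_v$.*

*(ii) For some $w$, the set $B_{v,m}$ contains $w,w+w_1,\dots,w+w_{d-1}$.*

*(iii) The set $Z_v$ meets $x+\Lambda_{v,m}$ for every $x\in H_v$.*

*Proof.* Tile $H_v$ by the lattice translates of the closed parallelepiped spanned by the $w_j$. Each tile has diameter at most $\rho$ in the norm $\|\cdot\|_v$. Hence all tiles that contain $c_v$ lie in $Z_v$, and their vertices belong to $B_{v,m}$. Their union is a neighbourhood of $c_v$, which gives (i). Any one of them gives (ii) and (iii). □

**Lemma 10.** *Let admissible numbers $m_{i,v}$ be given for $1\le i\le\ell$ and $v\in\mathcal N(T)$. Then there are $\ell$ integer cones with generators in $[0,20T\rho]^d$ whose intersection $M$ has lattice $\mathbb Z^d$, and every saturation factor of $M$ is divisible by all $m_{i,v}$.*

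*Proof.* Let $e_0,\dots,e_{d-1}$ be the unit vectors and $E:=\{e_0,\,2e_0+e_1,\dots,2e_0+e_{d-1}\}$. Define

$$B^{(i)}:=E\cup\bigcup_{v\in\mathcal N(T)}B_{v,m_{i,v}},\qquad M_i:=int.cone(B^{(i)}),\qquad M:=\bigcap_iM_i.$$

As $E\subseteq M$, we have $\mathcal L(M)=\mathbb Z^d$.

Fix $v$. Every $b\in E$ has $[b,v]>0$. By Lemma 9, the same holds for every other generator of $M_i$ outside $B_{v,m_{i,v}}$. Consequently

$$M_i\cap H_v\subseteq\Lambda_{v,m_{i,v}}.$$

By Observation 3(i), there is a nonempty relatively open cone $U\subseteq H_v$ that lies in every $cone(B^{(i)})$. A point $z\in U\cap\Lambda_v$ has a positive multiple in each $M_i$, and hence one in $M$. So $z\in cone(M)\cap\mathcal L(M)$, and every saturation factor $\alpha$ satisfies $\alpha z\in\Lambda_{v,m_{i,v}}$.

The cone $U$ contains arbitrarily large balls of $H_v$, so $U\cap\Lambda_v$ generates $\Lambda_v$. Thus $\alpha\Lambda_v\subseteq\Lambda_{v,m_{i,v}}$. The quotient is cyclic of order $m_{i,v}$, so this number divides $\alpha$.

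Finally, apply the unimodular map $x\mapsto(x_0,\,x_1+2x_0,\dots,x_{d-1}+2x_0)$. It preserves saturation factors. By (4) and the definition of $E$, it moves all generators into $[0,20T\rho]^d$. □

### 3.4 A Tight Bound for the Intersection of Integer Cones

It remains to balance the number of faces against the size of their indices.

*Proof of Theorem 1.* Write $\Phi:=\Phi_d(\Delta,\ell)$ and note that $\log\Delta\le\Phi\le\Delta^{d-1}$.

(i) Let $\mu$ be the least common multiple of the indices of all faces of the $\ell$ cones. By Lemma 5, $D:=\kappa^3\mu$ is a common period. Observation 2 gives $\sigma(M)\le per(M)\le D$. As $\log\kappa=\mathcal O(\log\Delta)$, it suffices to show $\log\mu=\mathcal O(\Phi)$.

All indices are $\mathcal O(\Delta^{d-1})$, so Lemma 1 settles the case $\Phi=\Delta^{d-1}$. Otherwise

$$\Phi^{\frac{2d-3}{d-1}}=\ell\,\Delta^{d-2}\log\Delta.$$

By Lemma 1, the indices up to $\Phi$ together contribute $\mathcal O(\Phi)$ to $\log\mu$. Each larger index contributes $\mathcal O(\log\Delta)$. By Corollary 1, the total contribution of the larger indices is

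$$\mathcal O\Big(\ell\,\Delta^{d-2}\,\Phi^{-\frac{d-2}{d-1}}\log\Delta\Big)=\mathcal O(\Phi).$$

(ii) Choose

$$P:=\max\{\Phi,\sqrt\Delta\},\qquad T:=\frac{\Delta}{P^{1/(d-1)}},\qquad\rho:=\frac{P^{1/(d-1)}}{20}.$$

Then $T\ge1$ and $20T\rho=\Delta$. For large $\Delta$ we also have $\rho\ge C_1$, so 1 is admissible. More generally, all $m\le\gamma P$ are admissible, where $\gamma:=(20C_1)^{-(d-1)}$. For large $\Delta$, the interval $(\gamma P/2,\gamma P]$ contains $\Omega(\Phi/\log\Delta)$ primes, each at least $\Delta^{1/3}$.

For $d\ge3$ we have $P=\Phi$, and for $d=2$ we have $T^{d-2}=1$. In both cases, Lemma 4 bounds the number of pairs $(i,v)$ from below by

$$\Omega(\ell\,T^{d-2})=\Omega\Big(\ell\,\Delta^{d-2}\,\Phi^{-\frac{d-2}{d-1}}\Big)=\Omega(\Phi/\log\Delta).$$

Assign distinct primes from the interval to the numbers $m_{i,v}$ until either the primes or the pairs run out. Set the remaining $m_{i,v}$ to 1. By Lemma 10, $\sigma(M)$ is divisible by $\Omega(\Phi/\log\Delta)$ distinct primes of size at least $\Delta^{1/3}$. Hence $\log\sigma(M)=\Omega(\Phi)$. □

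*Remark 1.* The modulus in [6, 7] refers to cosets of $D\mathbb Z^d$ instead of $D\mathcal L(B)$. For a single cone this does not change the order. Let $k:=[\mathbb Z^d\cap span(B):\mathcal L(B)]=\mathcal O(\Delta^d)$. Within $span(B)$, each coset of $Dk\mathbb Z^d$ lies in a coset of $D\mathcal L(B)$. So a period $D$ gives the modulus $Dk$. In the lower bound the lattice is $\mathbb Z^d$, and the two notions agree.

## 4 Two-Stage Stochastic IPs

System (1) asks for $x\in\mathbb Z^s_{\ge0}$ with $b^{(i)}-A^{(i)}x\in M_i:=int.cone(B^{(i)})$ for all $i$. Here we identify a matrix with its set of columns and apply the previous section with $d=r$.

### 4.1 An Algorithm for Feasibility

We first solve the lattice conditions by linear algebra. Only the deviation from regularity then has to be handled by enumeration.

*Proof of Theorem 2.* Since $r$ is fixed, the faces of all cones and their indices can be computed in polynomial time. This yields the common period $D=2^{\mathcal O(\Phi_r(\Delta,\ell))}$ from the proof of Theorem 1(i).

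Using the Hermite normal form [20], solve (1) over the integers without the sign constraints. If there is no solution, reject. Otherwise, the vectors $x$ with $b^{(i)}-A^{(i)}x\in\mathcal L(B^{(i)})$ for all $i$ are obtained in the form $x^*+U\mathbb Z^{s'}$ with $s'\le s$. In particular, $A^{(i)}U\mathbb Z^{s'}\subseteq\mathcal L(B^{(i)})$.

For each $a\in\{0,\dots,D-1\}^{s'}$, substitute $x=x^*+Ua+DUz$ with $z\in\mathbb Z^{s'}$. Then $b^{(i)}-A^{(i)}x$ stays in one coset $R_i$ of $D\mathcal L(B^{(i)})$ in $\mathcal L(B^{(i)})$. Since $D$ is a period, the $i$-th condition is equivalent to

$$b^{(i)}-A^{(i)}x\in conv(M_i\cap R_i).\tag{5}$$

Let $X_i$ be the set of sums $\sum_{b\in B^{(i)}}y_bb$ with $y_b\in\{0,\dots,D-1\}$. It lies in a box with $(D\Delta)^{\mathcal O(1)}$ integral points and can be computed by dynamic programming. Reducing coefficients modulo $D$ shows $M_i\cap R_i=(X_i\cap R_i)+DM_i$. Therefore

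$$conv(M_i\cap R_i)=conv(X_i\cap R_i)+cone(B^{(i)}).$$

In fixed dimension, an inequality description of this polyhedron can be computed in time $(D\Delta|I|)^{\mathcal O(1)}$.

The conditions (5) and $x\ge0$ form an IP in the $s'$ variables $z$. Kannan's algorithm [12] solves it in time $s^{\mathcal O(s)}(D\Delta|I|)^{\mathcal O(1)}$. There are at most $D^s$ choices of $a$, and $\Delta\le2^{\Phi_r(\Delta,\ell)}$. This gives the stated running time. □

### 4.2 Hardness for Fixed Recourse

In the construction of Section 3.3, each facet can test a congruence of its own. We combine these tests by Chinese remaindering, an idea that goes back at least to Stockmeyer and Meyer [21] and is used for two-stage IPs in [10, 6].

*Proof of Theorem 3.* We reduce from 3-colouring. Let the graph have $N$ vertices and edges in total. The problem is NP-hard, and under the ETH it cannot be solved in time $2^{o(N)}$ [9].

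Assign distinct odd primes of size $\mathcal O(N\log N)$ to the vertices. By Lemma 4, we can label the edges with distinct vectors $v\in\mathcal N(T)$ for some $T=\mathcal O(N^{1/(r-2)})$. If the ends of edge $v$ carry the primes $p$ and $q$, put $m_v:=pq$. Let $S_v$ be the set of $j\in\{0,\dots,m_v-1\}$ for which $j\bmod p$ and $j\bmod q$ are distinct elements of $\{0,1,2\}$. By the Chinese remainder theorem, the graph is 3-colourable if and only if some integer $x\ge0$ satisfies $x\bmod m_v\in S_v$ for all edges $v$.

Choose $\rho=\mathcal O((N\log N)^{2/(r-1)})$ so that all $m_v$ are admissible. Abbreviate $\Gamma_v:=\Lambda_{v,m_v}$ and $B_v:=B_{v,m_v}$. With $\bar v$ as in the proof of Lemma 8, put

$$Z_v':=Z_v+\frac{\bar v}{2v_0^2}.$$

We have $[\bar v,v]=2v_0^2$ and $[\bar v,u]\ge0$ for all $u\in\mathcal N(T)$. By Lemma 9, every $z\in Z_v'$ satisfies $[z,v]=1$ and $[z,u]\ge\rho\ge2$ for $u\ne v$.

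Since $v$ is primitive, the hyperplane $[z,v]=1$ contains integral points. By Observation 3(iii) we can therefore choose

- a vector $a_v'\in Z_v\cap\Lambda_v$ that generates $\Lambda_v/\Gamma_v$,
- an integral vector $g_v\in Z_v'$, and
- for each $j\in S_v$, a vector $g_{v,j}\in Z_v'\cap(g_v+ja_v'+\Gamma_v)$.

The common matrix $B$ has as columns the elements of all $B_v$ and all vectors $g_{v,j}$. By (4), its entries are bounded by

$$\Delta=\mathcal O(T\rho)=N^{\frac{3r-5}{(r-1)(r-2)}+o(1)}.\tag{6}$$

Let $o_v\in\Gamma_v$ be the sum of the $r$ generators from Observation 3(ii). For $z=\sum_kz_kw_k\in\Gamma_v$ and every integer $J\ge\sum_k|z_k|$,

$$z+Jo_v=\Big(J-\sum_kz_k\Big)w+\sum_k(J+z_k)(w+w_k)\in int.cone(B_v).\tag{7}$$

Choose $J$ large enough for (7) to apply to all vectors $m_va_v'$ and $g_v+ja_v'-g_{v,j}$. By Cramer's rule, some $J=N^{\mathcal O(1)}$ suffices. Put $a_v:=a_v'+Jo_v$ and $b_v:=g_v+Jo_v$.

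*Claim:* For an integer $x\ge0$, we have $b_v+xa_v\in int.cone(B)$ if and only if $x\bmod m_v\in S_v$.

*Proof of the claim:* Let $x=j+km_v$ with $j\in S_v$ and $k\ge0$. By (7), both $m_va_v$ and $b_v+ja_v-g_{v,j}$ lie in $int.cone(B_v)$. Hence $b_v+xa_v\in g_{v,j}+int.cone(B_v)$.

Conversely, the form $[\cdot,v]$ is 0 on $B_v$, is 1 on the vectors $g_{v,j}$, and is at least 2 on all other columns. As $[b_v+xa_v,v]=1$, a representation of $b_v+xa_v$ uses exactly one vector $g_{v,j}$ and otherwise only $B_v$. Thus $g_v+xa_v'\equiv g_v+ja_v'$ modulo $\Gamma_v$, and so $x\equiv j\pmod{m_v}$. ◁

By the claim, the system with one block $-a_vx+By^{(v)}=b_v$ for each edge $v$ is feasible if and only if the graph is 3-colourable. All its numbers are bounded by a polynomial in $N$. Since $r$ is fixed, all required vectors can be found by enumeration in polynomial time. This proves strong NP-hardness.

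If $\beta<\frac{(r-1)(r-2)}{3r-5}$, then (6) gives $\Delta^\beta=o(N)$. An algorithm with running time $2^{\mathcal O(\Delta^\beta)}|I|^{\mathcal O(1)}$ would therefore contradict the ETH. □
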